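\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{framed}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{\bf Quantum State Redistribution of Stationary Sources:\\ Common Information and One Qubit of Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\sloppy
\maketitle

\begin{abstract}
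In quantum state redistribution, Alice holds $AC$, Bob holds $B$, and $C$ must be moved to Bob without disturbing the purification on $ABCR$. For independent and identically distributed (iid) sources with free entanglement, the optimal rate is $\frac12 I(C;R|B)$, and Berta, Christandl and Touchette showed that feedback cannot lower it. We ask what it costs to redistribute a \emph{mixture} of sources. For every stationary source with finite-dimensional sites and every error $\epsilon<1$, we determine the optimal entanglement-assisted rate, both for one-way protocols and with unlimited feedback.

At vanishing error, the rate with feedback is that of the worst ergodic component. The one-way rate is instead governed by the G\'acs--K\"orner common part of the component's $AC$ and $BC$ marginals, and it can be much larger. For every $\delta>0$ there is a mixture of iid sources, with $C$ a qubit, in which each component has rate at most $\delta$ and the mixture has one-way rate $1$. A single qubit of feedback for the whole block always brings the vanishing-error rate within a factor $4/3$ of the feedback rate. Any amount of feedback that tends to infinity attains the feedback rate, and for some sources no bounded amount does. Finally, the largest possible ratio of the one-way rate at purified distance $\epsilon$ to the vanishing-error feedback rate is $\pi/(2\epsilon)+O(1)$.
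\end{abstract}

\section{Introduction}

Quantum state redistribution is the problem of handing over a quantum system when both sender and receiver have side information. Alice starts with registers $A$ and $C$, Bob starts with $B$, and an inaccessible reference $R$ purifies their state. At the end Bob should hold $C$, and the pure state of $ABCR$ should be nearly unchanged.

For many independent and identically distributed (iid) copies, a rate $q$ of qubits and a net rate $e$ of ebits suffice exactly when~\cite{LD09,DY08,YD09}
\begin{align}\label{eq:iid}
q\geq\frac12 I(C;R|B)=\frac12\big[H(C|A)+H(C|B)\big]\quad\text{and}\quad q+e\geq H(C|B)\,.
\end{align}
Berta, Christandl and Touchette~\cite{BCT16} gave one-shot bounds for the task. They deduced that below the first threshold the fidelity tends to zero, however much Bob is allowed to send back to Alice (see also~\cite{LWD16}).

We ask what happens for a mixture such as $\sum_s p_s\,\omega_s^{\otimes n}$, which describes a device whose setting is random but fixed. More generally, every stationary source is a mixture of ergodic ones. The familiar rule in source coding is that a mixture costs as much as its worst component~\cite{Han03}. One would expect this rule to hold here too, and feedback to remain useless. We show that both expectations are wrong, and we find the correct rates.

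Let $\omega$ be the random ergodic component of a stationary source with finite-dimensional sites. Let $X(\omega)$ and $Y(\omega)$ be its rates of $H(C|A)$ and $H(C|B)$. We prove that the optimal communication rate at vanishing error is
\begin{align}\label{eq:main}
\inf_{e(\cdot)}\ \esssup_\omega\ \max\big\{X(\omega)+e(\omega),\,Y(\omega)-e(\omega)\big\}\,,
\end{align}
where the resources determine which real functions $e$ are allowed:
\begin{center}
\begin{tabular}{l|l}
resources & allowed functions $e(\omega)$\\ \hline
one-way communication, ebits & constants\\
one-way communication, any entanglement & common functions of $\omega^{AC}$ and $\omega^{BC}$\\
free feedback, any entanglement & all measurable functions
\end{tabular}
\end{center}
A function is \emph{common}, in the sense of G\'acs and K\"orner~\cite{GK73}, if it can be computed from the marginal $\omega^{AC}$ alone and also from the marginal $\omega^{BC}$ alone. The last row gives the worst-component rule. For a finite mixture, the middle row has a simple form. Join two components when they have the same $AC$ marginal or the same $BC$ marginal. The one-way rate is then the maximum, over the connected classes $\mathcal K$ of this graph, of
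\begin{align}\label{eq:finite}
\frac12\Big[\max_{\omega\in\mathcal K}X(\omega)+\max_{\omega\in\mathcal K}Y(\omega)\Big]\,.
\end{align}

As an example, let $C$ be half of an ebit $\Phi$. Its partner goes to Alice with probability $\alpha$, to Bob with probability $\beta$, and is lost otherwise. With an erasure flag $\bot$, the state is
\begin{align}\label{eq:example}
\omega_{\alpha,\beta}=\alpha\,\Phi^{AC}\otimes\bot^B+\beta\,\Phi^{BC}\otimes\bot^A+(1-\alpha-\beta)\,\bot^A\otimes\bot^B\otimes\tfrac12 I^C\,.
\end{align}
Its $AC$ marginal depends only on $\alpha$ and its $BC$ marginal only on $\beta$. We have $X=1-2\alpha$ and $Y=1-2\beta$, so the iid rate is $1-\alpha-\beta$. The sources $(\frac12,0)$ and $(0,\frac12)$ each have rate $\frac12$, and so does their mixture. The source $(\frac12,\frac12)$ has rate zero. Yet by~\eqref{eq:finite}, mixing it in with any weight in $(0,1)$ raises the one-way rate to $1$, the cost of sending $C$ uncompressed.

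Very little feedback removes most of this penalty. Let $q_b$ be the entanglement-assisted rate at vanishing error when Bob may send $b$ qubits \emph{in total}, independently of the block length. For every stationary source and every integer $b\geq1$ we show that
\begin{align}\label{eq:introfb}
q_\infty\leq q_b\leq\frac{q_\infty}{1-4^{-b}}\,.
\end{align}
If $(\alpha,\beta)$ in~\eqref{eq:example} is uniform on the strip $1-\delta\leq\alpha+\beta\leq1$, with $0<\delta<1$, then
\begin{align}
q_0=1\,,\qquad q_1\leq\tfrac43\delta\,,\qquad q_\infty=\delta\,,\qquad q_b>\delta\ \text{ for all finite }b\,.
\end{align}
We also determine the one-way rate and the feedback rate at every fixed error $\epsilon$ in purified distance. The one-way rate is at most $(\frac{\pi}{2\epsilon}+\frac12)q_\infty$, and the constant $\frac\pi2$ is optimal.

To our knowledge, these rates have not been studied before. State merging has been treated for compound sources~\cite{BBJ13,BJ14}, mixtures~\cite{MU26} and almost iid sources~\cite{Dat26}. The gap between $q_0$ and $q_\infty$ cannot occur there, because it needs both $A$ and $B$ to be nontrivial. Desruisseaux \emph{et al.}~\cite{DDPT26} give prior-free two-message redistribution protocols for classical inputs, where coherence between different inputs is not required. Two-way communication is known to help with the one-shot entanglement cost of merging~\cite{YM19}. George, Berta and Tomamichel~\cite{GBT26} recently showed that it can improve the strong converse exponent of iid redistribution. Here it changes the first-order rate, by an unbounded factor. The communication converses of~\cite{BCT16} hold with feedback, so they cannot detect this.

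Several of our tools are borrowed. Superposing protocols with different entanglement consumption, by means of an embezzling state~\cite{vDH03}, comes from the quantum reverse Shannon theorem~\cite{BDHSW14,BCR11}. Embezzling was applied to redistribution in~\cite{BCT16,ABJNT21}. Viewing the fidelity as a linear functional of an operator built from the protocol is standard for rank-one quantum games~\cite{CJPP15}, and related factorization norms are used in~\cite{GBT26}. Our random code adapts the rounding in proofs of the noncommutative Grothendieck inequality~\cite{Haa85,NRV14}. Our converse weights terms by ratios of Schmidt coefficients, as in the operator space version of that inequality~\cite{PS02,RV14}.

Section~\ref{sec:prel} fixes notation and recalls the ergodic theorems that we need. Section~\ref{sec:approach} explains the approach and proves the basic coding lemma. The protocols are in Section~\ref{sec:ach}, and the converses and rate formulas are in Section~\ref{sec:conv}. Section~\ref{sec:concl} concludes.

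\section{Preliminaries}\label{sec:prel}

All registers are finite-dimensional, $|A|$ is the dimension of $A$, and $\log$ is to base two. We omit identity tensor factors and write $\ket{\Phi_d}=d^{-1/2}\sum_{l=1}^d\ket{ll}$. A \emph{test} is an operator $0\leq S\leq I$. A \emph{sub-measurement} is a finite family of positive semidefinite operators with sum at most $I$. For a state $\sigma$ we write $\ket\sigma$ for a purification, and
\begin{align}
\|Z\|_\sigma:=\big\|Z\ket\sigma\big\|=\big(\Tr[\sigma Z^\dagger Z]\big)^{1/2}\,.
\end{align}

\subsection{Entropy Measures}

It is convenient to smooth with projectors. For $\eta\in(0,1)$ let
\begin{align}
H_0^\eta(A)_\sigma:=\min_P\,\log\Tr P\,,\qquad H_\infty^\eta(A)_\sigma:=\max_P\,\big(-\log\|P\sigma^AP\|\big)\,,
\end{align}
where $P$ runs over the projectors on $A$ with $\|I-P\|_\sigma\leq\eta$. The one-shot substitutes for $H(C|A)$ and $H(C|B)$ are
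\begin{align}
X^\eta(\sigma):=H_\infty^\eta(AC)_\sigma-H_0^\eta(A)_\sigma\,,\qquad Y^\eta(\sigma):=H_\infty^\eta(BC)_\sigma-H_0^\eta(B)_\sigma\,.
\end{align}

\subsection{Stationary Sources and Asymptotic Equipartition}

A \emph{stationary source} $\rho$ is a shift-invariant state of an infinite chain of copies of a register, called sites. Its restriction to $n$ consecutive sites is $\rho_n$. A stationary source $\omega$ is \emph{ergodic} if it is extremal among stationary sources. Equivalently, for every local observable, the variance of the average of its first $n$ shifts tends to zero~\cite[Lemma 2.1]{KY03}. Hence iid sources are ergodic, and so are the marginals of an ergodic source on part of each site. We write $h(D)_\omega=\lim_n\frac1nH(D^n)_{\omega_n}$ for the entropy rate.

\begin{theorem}[Equipartition and Universal Compression~\cite{BKSS04,KY03}]\label{th:aep}
Consider sources with site $D$.
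\begin{enumerate}
\item[(a)] For every ergodic $\omega$ and $\eta\in(0,1)$,
\begin{align}
\lim_n\tfrac1nH_0^\eta(D^n)_{\omega_n}=h(D)_\omega\quad\text{and}\quad\liminf_n\tfrac1nH_\infty^\eta(D^n)_{\omega_n}\geq h(D)_\omega\,.
\end{align}
\item[(b)] For every $s>0$ there are projectors $P_n$ on $D^n$ with $\limsup_n\frac1n\log\Tr P_n\leq s$, such that $\Tr[\omega_nP_n]\to1$ for every ergodic $\omega$ with $h(D)_\omega<s$.
\end{enumerate}
\end{theorem}

Now fix a stationary source $\rho$ with site $ABC$. It has a unique ergodic decomposition~\cite[Section 4.3]{BR87}: there is a random ergodic source $\omega$ with $\rho_n=\Ex\,\omega_n$ for all $n$. The symbols $\Ex$, $\Pr$ and $\esssup$ refer to the law of $\omega$. We set
\begin{align}
X(\omega):=h(AC)_\omega-h(A)_\omega\,,\quad Y(\omega):=h(BC)_\omega-h(B)_\omega\,,\quad q_*:=\tfrac12\esssup(X+Y)\,.
\end{align}
Then $|X|,|Y|\leq\log|C|$, and $X+Y\geq0$ by strong subadditivity.

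An \emph{$AC$-function} is a real Borel function of the marginal source $\omega^{AC}$, and \emph{$BC$-functions} are defined likewise. Thus $X$ is an $AC$-function and $Y$ is a $BC$-function. A function of $\omega$ is \emph{common} if it agrees almost surely with an $AC$-function and also with a $BC$-function.

\section{Coherent Approach to Mixtures}\label{sec:approach}

We first describe the idea informally. Suppose that a protocol for the component $\omega$ sends $q$ qubits and consumes $e$ ebits per site, and discards no entanglement. The second bound in~\eqref{eq:iid} and its time reverse confine $e$ to the interval
\begin{align}
J_q(\omega):=\big\{e\in\mathbb R:\ Y(\omega)-q\leq e\leq q-X(\omega)\big\}\,,
\end{align}
which is nonempty exactly when $X+Y\leq2q$. Different components may need different values of $e$, and an embezzling state can supply these in superposition. However, the reference holds the label of the component coherently, so no record of $e$ may be left behind. In a one-way protocol, Alice must choose $e$ by looking at $AC$, and Bob must erase it by looking at $BC$. If she prepares $\sum_e\sqrt{\mu_e}\ket e$ and he erases $\sum_e\sqrt{\nu_e}\ket e$, the best fidelity that they can expect is
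\begin{align}\label{eq:F}
\cF(q):=\sup\ \Ex\sum_{e\in\cE\cap J_q(\omega)}\sqrt{\mu_e(\omega)\,\nu_e(\omega)}\,.
\end{align}
The supremum is over finite sets $\cE\subset\mathbb R$, nonnegative $AC$-functions $\mu_e$ with $\sum_e\mu_e\leq1$, and nonnegative $BC$-functions $\nu_e$ with $\sum_e\nu_e\leq1$. We will prove that~\eqref{eq:F} is attained and that no one-way protocol does better.

To superpose protocols, we need codes that work for many states at once and whose phases are under control. The next lemma provides both, since it is an estimate in operator norm.

\begin{lemma}[Coding at Fixed Entanglement Consumption]\label{lem:code}
Let $k\geq0$ and $e$ be integers and let $t>0$. Let $S$ and $T$ be tests on $AC$ and $BC$ with
\begin{align}\label{eq:tests}
\Tr_CS\leq2^{k-e-t}I^A\quad\text{and}\quad\Tr_CT\leq2^{k+e-t}I^B\,.
\end{align}
Take registers with $|Q|=2^k$, $|E_A|=|E_B|=d_1:=2^{\max\{e,0\}}$ and $|G_A|=|G_B|=d_2:=2^{\max\{-e,0\}}$. Then there are contractions $U:ACE_A\to AG_AQ$ and $V:QBE_B\to BCG_B$, depending on a random variable $g$, such that
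\begin{align}
\Big\|\,\Ex_g\bra{\Phi_{d_2}}VU\ket{\Phi_{d_1}}-T^{1/2}S^{1/2}\Big\|\leq2^{1-t/2}\,.
\end{align}
\end{lemma}

\begin{proof}
Let $g_{jlm}$, for $j\leq2^k$, $l\leq d_1$ and $m\leq d_2$, be independent standard complex Gaussian vectors in $C$, so that $\Ex_g\proj{g_{jlm}}=I^C$. Define
\begin{align}
U_0&:=(2^kd_2)^{-1/2}\sum_{j,l,m}\ket j^Q\ket m^{G_A}\bra l^{E_A}\bra{g_{jlm}}^C\,S^{1/2}\,,\\
V_0&:=(2^kd_1)^{-1/2}\sum_{j,l,m}T^{1/2}\,\ket{g_{jlm}}^C\ket m^{G_B}\bra l^{E_B}\bra j^Q\,.
\end{align}
Then $\bra{\Phi_{d_2}}V_0U_0\ket{\Phi_{d_1}}$ is the average over $j,l,m$ of $T^{1/2}\proj{g_{jlm}}S^{1/2}$. Its mean is $T^{1/2}S^{1/2}$.

It remains to replace $U_0$ and $V_0$ by contractions. The operator $U_0^\dagger U_0$ is the average of $2^kd_2$ independent copies of $S^{1/2}\proj\xi S^{1/2}$, where $\xi$ is a standard Gaussian vector in $CE_A$. Its mean is $S$. For any $Z$ on $ACE_A$, the Gaussian fourth moments give $\Ex_g\big[\proj\xi Z\proj\xi\big]=Z+\Tr_{CE_A}Z$. Hence $H:=U_0^\dagger U_0+I-S$ satisfies
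\begin{align}
\Ex_g(H-I)^2=\frac{d_1}{2^kd_2}\,S^{1/2}(\Tr_CS)S^{1/2}\leq2^{-t}I\,.
\end{align}
Put $U:=U_0H^{-1/2}$, with the inverse taken on the support. Since $H\geq U_0^\dagger U_0$, this is a contraction and $U_0=UH^{1/2}$. For a fixed unit vector $v$, possibly on additional registers,
\begin{align}
\Ex_g\|(U_0-U)v\|^2\leq\Ex_g\|(H^{1/2}-I)v\|^2\leq\Ex_g\|(H-I)v\|^2\leq2^{-t}\,,
\end{align}
where the middle step uses $|\sqrt x-1|\leq|x-1|$. Also $\Ex_g\|U_0v\|^2\leq1$. The same argument for $V_0^\dagger$, with $d_1$ and $d_2$ exchanged, gives a contraction $V$ with $\Ex_g\|(V_0-V)^\dagger w\|^2\leq2^{-t}$ for fixed unit $w$. Finally, $V_0U_0-VU=(V_0-V)U_0+V(U_0-U)$. By Cauchy--Schwarz, $|\Ex_g\bra w(V_0U_0-VU)\ket v|\leq2^{1-t/2}$.
\end{proof}

\section{Achievability Bounds}\label{sec:ach}

We use the model of~\cite[Definitions 1 and 2]{BCT16}, with all local operations and shared states purified.

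\begin{definition}[Protocols and Rates]\label{def:prot}
In a protocol $\Pi$, Alice starts with $ACE_A$ and Bob with $BE_B$, where $E_AE_B$ is in an arbitrary pure state $\phi$. They apply local isometries and exchange finitely many registers. Alice ends with $AG_A$ and Bob with $BCG_B$. The forward cost is the sum of the log-dimensions of Alice's messages, and the backward cost is that of Bob's. The protocol is one-way if its backward cost is zero. With $V_\Pi$ the overall isometry, the fidelity on a state $\sigma^{ABC}$ is
\begin{align}
F(\Pi,\sigma):=\big\|\bra\sigma V_\Pi\ket\sigma\ket\phi\big\|\,,
\end{align}
and the error is $\sqrt{1-F^2}$. For a stationary source, $F_n(q,b)$ is the supremum of $F(\Pi,\rho_n)$ over protocols with forward cost at most $nq$ and backward cost at most $b\in[0,\infty]$. For $\epsilon\in[0,1)$,
\begin{align}
q_b(\epsilon):=\inf\Big\{q\geq0:\ \liminf_nF_n(q,b)\geq\sqrt{1-\epsilon^2}\Big\}\quad\text{and}\quad q_b:=q_b(0)\,.
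\end{align}
\end{definition}

The error is the purified distance between $\ket\sigma$ and the output once $G_AG_B$ is discarded. For a unit vector $\gamma$ on $G_AG_B$, we call the contraction $W=\bra\gamma V_\Pi\ket\phi$ on $ABC$ a \emph{transfer operator} of $\Pi$. Then
\begin{align}\label{eq:linear}
F(\Pi,\sigma)=\max_W\big|\Tr[\sigma W]\big|\,,\qquad\text{and so}\qquad F(\Pi,\rho_n)=\max_W\big|\Ex\Tr[\omega_nW]\big|\,.
\end{align}
A contraction can be written as $\bra0U'$ for an isometry $U'$ with one more output register. We may therefore describe one-way protocols by local contractions.

\begin{theorem}[Achievability One-Shot]\label{th:oneshot}
Let $k\geq0$ be an integer, $t>0$, and $\cE\subset\mathbb Z$ finite and nonempty. For each $e\in\cE$ let $S_e,T_e$ be tests satisfying~\eqref{eq:tests}. Let $(M_e)$ and $(N_e)$ be sub-measurements on $AC$ and $BC$. Then for every state $\sigma^{ABC}$ there is a one-way protocol of cost $k+\log|\cE|$ with
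\begin{align}
F(\Pi,\sigma)\geq\operatorname{Re}\sum_{e\in\cE}\Tr\big[\sigma\,N_e^{1/2}T_e^{1/2}S_e^{1/2}M_e^{1/2}\big]-2^{2-t/2}\,.
\end{align}
If $\cE=\{e\}$, the same bound holds with $\phi=\Phi_{d_1}$ for the fidelity with $\ket\sigma\ket{\Phi_{d_2}}$.
\end{theorem}

\begin{proof}
By~\cite{vDH03}, for any $\zeta>0$ and any finite set of dimensions $d$, there are a pure bipartite state $\phi$ and local isometries $\Omega_d$ with $\|(\Omega_d\otimes\Omega_d)\phi-\phi\otimes\Phi_d\|\leq\zeta$. Take $\zeta=2^{-t/2}$. With $U_e,V_e$ from Lemma~\ref{lem:code}, define the contractions
\begin{align}
\hat U_e:=\Omega_{d_2(e)}^\dagger U_e\,\Omega_{d_1(e)}\quad\text{and}\quad\hat V_e:=\Omega_{d_2(e)}^\dagger V_e\,\Omega_{d_1(e)}\,.
\end{align}
Their input and output spaces do not depend on $e$. Moreover,
\begin{align}
\Ex_g\bra\phi\hat V_e\hat U_e\ket\phi=T_e^{1/2}S_e^{1/2}+D_e\quad\text{with}\quad\|D_e\|\leq2^{1-t/2}+2\zeta=2^{2-t/2}\,.
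\end{align}
Alice applies $U=\sum_e\ket e\otimes\hat U_eM_e^{1/2}$ and sends $Q$ together with the register holding $e$. Bob applies $V=\sum_e\bra e\otimes N_e^{1/2}\hat V_e$. These are contractions because $U^\dagger U\leq\sum_eM_e$ and $VV^\dagger\leq\sum_eN_e$. The transfer operator $\bra\phi VU\ket\phi$ has mean
\begin{align}
\sum_eN_e^{1/2}T_e^{1/2}S_e^{1/2}M_e^{1/2}+\sum_eN_e^{1/2}D_eM_e^{1/2}\,.
\end{align}
By Cauchy--Schwarz, the second sum has norm at most $\max_e\|D_e\|$. Some value of $g$ does at least as well on $\sigma$ as the mean. For a single $e$, omit the embezzling step.
\end{proof}

All our protocols use the following consequence. Let $\sigma_{\omega,n}$ be states on arbitrary registers $A_nB_nC_n$, depending measurably on $\omega$. For operators $Z_n$ and a function $f$, we write
\begin{align}
Z_n\leadsto f\qquad\text{if}\qquad\Ex\,\|Z_n-f(\omega)I\|^2_{\sigma_{\omega,n}}\to0\,.
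\end{align}
For uniformly bounded operators and functions this relation respects sums and products, since $\|ZZ'-ff'\|_\sigma\leq\|Z\|\,\|Z'-f'\|_\sigma+|f'|\,\|Z-f\|_\sigma$.

\begin{corollary}[Coding for Mixtures]\label{cor:mix}
Let $q\geq0$ and let $\cE\subset\mathbb R$ be finite and nonempty. Suppose that there are sub-measurements $M_{e,n}\leadsto\mu_e$ on $A_nC_n$ and $N_{e,n}\leadsto\nu_e$ on $B_nC_n$, and tests on the same registers with
\begin{align}
\Tr_{C_n}S_{e,n}\leq2^{n(q-e)+o(n)}I\quad\text{and}\quad\Tr_{C_n}T_{e,n}\leq2^{n(q+e)+o(n)}I\,.
\end{align}
Suppose that, almost surely, $\Tr[\sigma_{\omega,n}S_{e,n}]\to1$ if $\mu_e(\omega)>0$, and $\Tr[\sigma_{\omega,n}T_{e,n}]\to1$ if $\nu_e(\omega)>0$. Then for every $q'>q$ there are one-way protocols $\Pi_n$ of cost at most $nq'$ with
\begin{align}
\liminf_nF(\Pi_n,\Ex\,\sigma_{\omega,n})\geq\Ex\sum_{e\in\cE}\sqrt{\mu_e\nu_e}\,.
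\end{align}
\end{corollary}

\begin{proof}
For large $n$, apply Theorem~\ref{th:oneshot} with the integers $\lfloor ne\rfloor$, with $k=\lfloor n(q+q')/2\rfloor$, and with $t=n(q'-q)/4$. The inequality $(\sqrt x-\sqrt c)^2\leq|x-c|$ gives
\begin{align}
\|M^{1/2}-\sqrt\mu\|_\sigma^2\leq\|M-\mu\|_\sigma\quad\text{and}\quad\|I-S^{1/2}\|_\sigma^2\leq1-\Tr[\sigma S]\,.
\end{align}
Since $\|S^{1/2}M^{1/2}-\sqrt\mu\|_\sigma\leq\|M^{1/2}-\sqrt\mu\|_\sigma+\sqrt\mu\,\|I-S^{1/2}\|_\sigma$, we get $S_{e,n}^{1/2}M_{e,n}^{1/2}\leadsto\sqrt{\mu_e}$. Likewise $T_{e,n}^{1/2}N_{e,n}^{1/2}\leadsto\sqrt{\nu_e}$. Each term in Theorem~\ref{th:oneshot} is the expected inner product of the vectors obtained by applying these two operators to $\ket{\sigma_{\omega,n}}$. It therefore tends to $\Ex\sqrt{\mu_e\nu_e}$.
\end{proof}

The Appendix supplies the two ingredients. Lemma~\ref{lem:tests} gives tests that accept all ergodic sources below a prescribed conditional entropy rate. Lemma~\ref{lem:est} gives sub-measurements that estimate functions of a marginal of $\omega$.

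\begin{theorem}[Achievability for Stationary Sources]\label{th:ach}
For every stationary source and all $q'>q\geq0$, the following hold.
\begin{enumerate}
\item[(i)] $\liminf_nF_n(q',0)\geq\cF(q)$.
\item[(ii)] $\liminf_nF_n(q',b_n)\geq\Pr[X+Y\leq2q]$ for every sequence $b_n\to\infty$.
\item[(iii)] $q_b\leq q_*/(1-4^{-b})$ for every integer $b\geq1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Throughout, $\delta>0$ is arbitrarily small and is the slack in Lemma~\ref{lem:tests}.

(i) Fix $\cE,\mu,\nu$ as in~\eqref{eq:F}. Multiply $\mu_e$ by $\one[X\leq q-e]$ and $\nu_e$ by $\one[Y\leq q+e]$. They remain $AC$- and $BC$-functions, and the sum in~\eqref{eq:F} can now be taken over all of $\cE$. Take sub-measurements from Lemma~\ref{lem:est}, and tests from Lemma~\ref{lem:tests} with thresholds $q-e$ and $q+e$. Corollary~\ref{cor:mix} applies to $\sigma_{\omega,n}=\omega_n$, with $q+\delta$ in place of $q$.

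(ii) Choose $m=m_n\to\infty$ with $m=o(n)$ and $m\log|B|\leq b_n$. Bob sends his first $m$ sites to Alice. What remains is to redistribute $C_n=C^nB^m$, with $A_n=A^n$ and $B_n=B^{n-m}$. The $BC$-function $e(\omega):=\delta\lceil(Y-q)/\delta\rceil$ takes finitely many values, and it lies in $J_{q+\delta}(\omega)$ whenever $X+Y\leq2q$. Put
\begin{align}
\mu_e:=\one[e(\omega)=e,\ X+Y\leq2q]\quad\text{and}\quad\nu_e:=\one[e(\omega)=e]\,.
\end{align}
Alice now holds $m$ complete sites, so by Lemma~\ref{lem:est} she can estimate $\mu$ on them. We estimate $\nu$ on $B^nC^n$. Use the tests on $A^nC^n$ and $B^nC^n$ with thresholds $q+\delta-e$ and $q+\delta+e$. Tracing out $B^m$ as well costs a factor $|B|^m=2^{o(n)}$. Corollary~\ref{cor:mix} applies with $q+2\delta$.

(iii) Fix $r>q_*$ and put
\begin{align}
d:=4^b\,,\qquad\Delta:=\frac{2r}{d-1}\,,\qquad\bar q:=r+\frac\Delta2=\frac r{1-4^{-b}}\,.
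\end{align}
Consider the $AC$-function $x:=\lceil-X/\Delta\rceil$ and the $BC$-function $y:=\lceil Y/\Delta\rceil$. Almost surely $0\leq X+Y\leq2r$, and therefore
\begin{align}\label{eq:window}
x\leq y\leq x+d-1\quad\text{and}\quad y\Delta-\bar q\in J_{\bar q}(\omega)\,.
\end{align}
So Alice can compute $y$ once she learns $y\bmod d$. Let $m=\lceil\sqrt n\rceil$. By Lemma~\ref{lem:est}, there is a measurement $(\Gamma_z)_{z\in\mathbb Z_d}$ on $B^mC^m$ that estimates the functions $\one[y\equiv z]$.

\begin{framed}
\noindent\textbf{Protocol with $b$ qubits of feedback}
\begin{enumerate}
\item Alice sends her first $m$ copies of $C$ uncompressed.
\item Bob applies $\sum_z\Gamma_z^{1/2}\otimes\ket z^{Z'}$. Controlled on $Z'$, he applies the $z$-th Pauli operator to his halves of $b$ ebits, and sends these halves to Alice. She calls the resulting Bell basis state $\ket z^Z$.
\item They redistribute $C_n=C^{n-m}Z$ by a one-way protocol, with $A_n=A^n$ and $B_n=B^nC^mZ'$.
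\item Bob inverts the isometry $\Theta=\sum_z\Gamma_z^{1/2}\otimes\ket z^Z\ket z^{Z'}$.
\end{enumerate}
\end{framed}

Step 1 costs $o(n)$ qubits. Step 2 is coherent superdense coding~\cite{Har04}, and it implements $\Theta$ exactly. Step 4 is a local channel that maps $\Theta\ket{\rho_n}$ to $\ket{\rho_n}$, so it cannot decrease the fidelity. It thus suffices to treat step 3, for which $\sigma_{\omega,n}=\Theta\omega_n\Theta^\dagger$.

In this state the last $n-m$ sites have the marginal $\omega_{n-m}$, and $\proj z^Z\leadsto\one[y\equiv z]$. On these sites take measurements $M'_j\leadsto\one[x=j]$ on the copies of $AC$ and $N_i\leadsto\one[y=i]$ on the copies of $BC$. For $i$ in the finite range of $y$, put
\begin{align}
M_i:=\sum_{j=i-d+1}^{i}M'_j\otimes\proj{i\bmod d}^Z\,.
\end{align}
For each $j$, every residue occurs at most once, so $\sum_iM_i\leq I$. By~\eqref{eq:window},
\begin{align}
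M_i\leadsto\one[x\leq i\leq x+d-1]\;\one[y\equiv i]=\one[y=i]\,.
\end{align}
Attach the value $e=i\Delta-\bar q$ to the index $i$, and use tests on the last $n-m$ sites with thresholds $\bar q-e$ and $\bar q+e$. By~\eqref{eq:window} they accept the components with $y=i$. Tracing out $Z$ costs only a factor $d$. Corollary~\ref{cor:mix} gives fidelity tending to one at every rate above $\bar q+\delta$.
\end{proof}

\section{Converse Bounds}\label{sec:conv}

\subsection{Interactive Communication}

We now show that every protocol splits into branches labelled by an entanglement consumption $e$, whatever state it uses for assistance.

\begin{proposition}[Converse One-Shot]\label{prop:conv}
Let $W$ be a transfer operator of a protocol with forward cost at most $k$ and backward cost at most $b$. There are a finite set $\cE\subset\mathbb R$ and positive semidefinite operators $M_e$ on $AC$ and $N_e$ on $BC$, with $\sum_eM_e\leq2^bI$ and $\sum_eN_e\leq2^bI$, such that for all states $\sigma^{ABC}$, all $\eta\in(0,1)$ and all $t>0$,
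\begin{align}\label{eq:conv1}
\big|\Tr[\sigma W]\big|\leq\sum_{\substack{e\in\cE\\ Y^\eta(\sigma)-k-t\,\leq\,e\,\leq\,k-X^\eta(\sigma)+t}}\sqrt{\Tr[\sigma M_e]\Tr[\sigma N_e]}\ +\ 2^b\big(4\eta+2^{1-t/2}\big)\,.
\end{align}
Moreover, independently of $b$,
\begin{align}\label{eq:conv2}
\big|\Tr[\sigma W]\big|\leq4\eta+2^{\,k-[X^\eta(\sigma)+Y^\eta(\sigma)]/2}\,.
\end{align}
\end{proposition}

\begin{proof}
Expand each message in an orthonormal basis, as in the Yao--Kremer decomposition~\cite{Kre95}. This gives $V_\Pi=\sum_\tau U_\tau\otimes V_\tau$, a sum over transcripts. Here $U_\tau$ is the product of Alice's isometries, with a basis bra for each message that she sends and a basis ket for each that she receives, and $V_\tau$ is Bob's counterpart. We have
\begin{align}\label{eq:YK}
\sum_\tau U_\tau U_\tau^\dagger\leq2^kI\,,\quad\sum_\tau U_\tau^\dagger U_\tau\leq2^bI\,,\quad\sum_\tau V_\tau V_\tau^\dagger\leq2^bI\,,\quad\sum_\tau V_\tau^\dagger V_\tau\leq2^kI\,.
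\end{align}
Indeed, the first sum is built from $I$ by conjugating with isometries, tensoring with the identity on received messages, and tracing out sent messages. Only the last operation can increase the norm, and by at most the dimension of the message. In the second sum, sent and received messages exchange roles. The other two bounds are the same statements for Bob.

Let $W=\bra\gamma V_\Pi\ket\phi$, and take Schmidt decompositions $\ket\phi=\sum_l\sqrt{\phi_l}\ket{ll}$ and $\ket\gamma=\sum_m\sqrt{\gamma_m}\ket{mm}$ with positive coefficients. For $i=(\tau,l,m)$ define
\begin{align}\label{eq:KL}
K_i:=\sqrt{\phi_l}\,\bra mU_\tau\ket l\,,\qquad L_i:=\sqrt{\gamma_m}\,\bra mV_\tau\ket l\,,\qquad e_i:=\log\frac{\gamma_m}{\phi_l}\,.
\end{align}
Then $K_i:AC\to A$, $L_i:B\to BC$, and $W=\sum_iK_i\otimes L_i$. From~\eqref{eq:YK} we obtain
\begin{align}\label{eq:four}
\sum_iK_i^\dagger K_i\leq2^bI\,,\quad\sum_iL_iL_i^\dagger\leq2^bI\,,\quad\sum_i2^{e_i}K_iK_i^\dagger\leq2^kI\,,\quad\sum_i2^{-e_i}L_i^\dagger L_i\leq2^kI\,.
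\end{align}
For instance, the third sum is at most $\sum_m\gamma_m\bra m\sum_\tau U_\tau U_\tau^\dagger\ket m$. Let $\cE$ be the set of values $e_i$, and put $M_e:=\sum_{i:e_i=e}K_i^\dagger K_i$ and $N_e:=\sum_{i:e_i=e}L_iL_i^\dagger$.

For any $K:AC\to A$ and $L:B\to BC$ we have $\bra wK\otimes L\ket v=\langle L^\dagger w|Kv\rangle$. So each partial sum $W_\cI:=\sum_{i\in\cI}K_i\otimes L_i$ satisfies
\begin{align}\label{eq:CS}
|\bra wW_\cI\ket v|\leq\Big(\sum_{i\in\cI}\|K_iv\|^2\Big)^{1/2}\Big(\sum_{i\in\cI}\|L_i^\dagger w\|^2\Big)^{1/2},\qquad\text{and hence}\quad\|W_\cI\|\leq2^b\,.
\end{align}
Now fix $\sigma$ and $\eta$. Let $P_A,P_B$ be optimal projectors for $H_0^\eta$, and let $P_{AC},P_{BC}$ be optimal for $H_\infty^\eta$. The last two bounds in~\eqref{eq:four} give
\begin{align}
\sum_i2^{e_i}\|P_AK_iP_{AC}\|_\sigma^2&\leq\|P_{AC}\sigma^{AC}P_{AC}\|\cdot2^k\Tr P_A=2^{k-X^\eta(\sigma)}\,,\label{eq:tailA}\\
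\sum_i2^{-e_i}\|P_BL_i^\dagger P_{BC}\|_\sigma^2&\leq\|P_{BC}\sigma^{BC}P_{BC}\|\cdot2^k\Tr P_B=2^{k-Y^\eta(\sigma)}\,.\label{eq:tailB}
\end{align}

Let $\cI_+$ be the set of $i$ with $e_i>k-X^\eta(\sigma)+t$. Apply~\eqref{eq:CS} with $P_AK_iP_{AC}$ in place of $K_i$, and use~\eqref{eq:tailA}. This gives $|\bra\sigma P_AW_{\cI_+}P_{AC}\ket\sigma|\leq2^{(b-t)/2}$. Removing each projector costs at most $2^b\eta$, so
\begin{align}
\big|\Tr[\sigma W_{\cI_+}]\big|\leq2^b\big(2\eta+2^{-t/2}\big)\,.
\end{align}
By~\eqref{eq:tailB}, the same bound holds for the set of $i\notin\cI_+$ with $e_i<Y^\eta(\sigma)-k-t$. Group the remaining indices by the value of $e_i$ and apply~\eqref{eq:CS} to each group. This proves~\eqref{eq:conv1}.

For~\eqref{eq:conv2}, insert all four projectors. Cauchy--Schwarz with the weights $2^{\pm e_i}$ bounds $|\bra\sigma P_AP_{BC}WP_{AC}P_B\ket\sigma|$ by the geometric mean of~\eqref{eq:tailA} and~\eqref{eq:tailB}. Since $\|W\|\leq1$, removing the projectors costs at most $4\eta$.
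\end{proof}

The operators $M_e$ and $N_e$ do not depend on $\sigma$. We can therefore apply~\eqref{eq:conv1} to all ergodic components at once.

\begin{corollary}[Converse for Mixtures]\label{cor:conv}
Fix $b<\infty$ and $q'>q\geq0$. Let $W_n$ be transfer operators of $n$-site protocols with forward cost at most $nq$ and backward cost at most $b$. Then there are finite sets $\cE_n\subset\mathbb R$, nonnegative $AC$-functions $\mu_{e,n}$ and nonnegative $BC$-functions $\nu_{e,n}$, each family summing over $e$ to at most $2^b$, such that
\begin{align}\label{eq:theta}
\theta_n(\omega):=\sum_{e\in\cE_n\cap J_{q'}(\omega)}\sqrt{\mu_{e,n}\nu_{e,n}}\qquad\text{satisfies}\qquad\Ex\Big(\big|\Tr[\omega_nW_n]\big|-\theta_n\Big)_+\to0\,.
\end{align}
\end{corollary}

\begin{proof}
Divide the labels in Proposition~\ref{prop:conv} by $n$, and put $\mu_{e,n}:=\Tr[\omega_nM_{ne}]$ and $\nu_{e,n}:=\Tr[\omega_nN_{ne}]$. Take $k=nq$ and $t=n(q'-q)/2$, and fix $\omega$ and $\eta$. By Theorem~\ref{th:aep}(a), for large $n$ we have $X^\eta(\omega_n)\geq nX-t$ and $Y^\eta(\omega_n)\geq nY-t$. The range of summation in~\eqref{eq:conv1} is then contained in $nJ_{q'}(\omega)$. So the upper limit of the positive part in~\eqref{eq:theta} is at most $2^{b+2}\eta$ for every $\eta$, and hence zero. The claim follows by bounded convergence.
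\end{proof}

\subsection{One-Way Communication}

\begin{theorem}[One-Way Rate]\label{th:oneway}
For every stationary source and $\epsilon\in[0,1)$,
\begin{align}\label{eq:epsrate}
q_0(\epsilon)=\inf\big\{q\geq0:\ \cF(q)\geq\sqrt{1-\epsilon^2}\big\}\,.
\end{align}
At vanishing error,
\begin{align}\label{eq:GK}
q_0=\inf_{e\ \mathrm{common}}\ \esssup\ \max\{X+e,\,Y-e\}\,.
\end{align}
\end{theorem}

\begin{proof}
By~\eqref{eq:linear} and Corollary~\ref{cor:conv} with $b=0$, we have $\limsup_nF_n(q,0)\leq\cF(q')$ for all $q'>q$. Together with Theorem~\ref{th:ach}(i), this proves~\eqref{eq:epsrate}.

For~\eqref{eq:GK}, note that $\max\{X+e,Y-e\}\leq q$ is equivalent to $e\in J_q(\omega)$. Every $J_q(\omega)$ lies in $[-c,c]$, where $c=q+\log|C|$. Suppose that a common function lies in $J_q(\omega)$ almost surely. Round it to a multiple of $\delta$, and let $\mu_e$ and $\nu_e$ be the indicators of its finitely many values. This shows that $\cF(q+\delta)=1$ for every $\delta>0$, so $q_0\leq q$.

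Conversely, suppose that $\cF(q)=1$. We construct a common function that lies in $J_q(\omega)$ almost surely. Choose admissible families $\mu_{e,n},\nu_{e,n}$ for which the sum $\theta_n$ in~\eqref{eq:F} satisfies $\Ex\,\theta_n\to1$. Since $\theta_n\leq1$, we have $\theta_n\to1$ in probability. Delete the labels outside $[-c,c]$, which do not contribute, and put
\begin{align}
f_n:=\sum_ee\,\mu_{e,n}\quad\text{and}\quad g_n:=\sum_ee\,\nu_{e,n}\,.
\end{align}
These are an $AC$-function and a $BC$-function, both bounded by $c$. Cauchy--Schwarz gives
\begin{align}
\sum_e|\mu_{e,n}-\nu_{e,n}|\leq2\sqrt{2-2\theta_n}\quad\text{and}\quad\sum_{e\in J_q(\omega)}\mu_{e,n}\geq\theta_n^2\,.
\end{align}
By the first bound, $f_n-g_n\to0$ in $L^2$. By the second, whenever $\theta_n>0$, the number $f_n$ is within $2c(1-\theta_n^2)$ of a weighted mean of points of the interval $J_q(\omega)$. Hence $\Psi(f_n)\to0$, where
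\begin{align}
\Psi(f):=\Ex\big(\max\{X+f,\,Y-f\}-q\big)_+\,.
\end{align}
Along a subsequence, $f_n$ and $g_n$ converge weakly in $L^2$ to the same limit $e$. The square-integrable $AC$-functions form a closed subspace, and so do the $BC$-functions. Closed subspaces are weakly closed, so $e$ is common. The functional $\Psi$ is convex and continuous on $L^2$, and thus weakly lower semicontinuous. Therefore $\Psi(e)=0$, as required.
\end{proof}

For a finite mixture, the common functions are those that are constant on connected classes. Optimizing the constant on each class gives~\eqref{eq:finite}. If $A$ is trivial, then $X=h(C)_\omega$ is common, and $e=q_*-X$ shows that $q_0=q_*$. The same holds if $B$ is trivial, with $e=Y-q_*$. So merging and splitting do obey the worst-component rule.

\subsection{Free Back-Communication}

\begin{theorem}[Rate with Feedback]\label{th:fb}
For every stationary source and $\epsilon\in[0,1)$,
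\begin{align}
q_\infty(\epsilon)=\inf\big\{q\geq0:\ \Pr[X+Y\leq2q]\geq\sqrt{1-\epsilon^2}\big\}\,.
\end{align}
In particular $q_\infty=q_*$. These rates are attained with two messages and any backward budget $b_n\to\infty$.
\end{theorem}

\begin{proof}
Let $W_n$ be transfer operators of protocols with forward cost at most $nq$. If $X+Y>2q$, then $\Tr[\omega_nW_n]\to0$ by~\eqref{eq:conv2} and Theorem~\ref{th:aep}(a). By~\eqref{eq:linear} and bounded convergence, $\limsup_nF_n(q,\infty)\leq\Pr[X+Y\leq2q]$. The other direction is Theorem~\ref{th:ach}(ii).
\end{proof}

Together with Theorem~\ref{th:ach}(iii), this proves~\eqref{eq:introfb}. For an ergodic source, Theorems~\ref{th:oneway} and~\ref{th:fb} give $q_0(\epsilon)=q_\infty(\epsilon)=\frac12(X+Y)$ for all $\epsilon<1$. So the strong converse with feedback of~\cite{BCT16} extends to ergodic sources. For general sources, the next theorem says how much can be lost without feedback when a fixed error is tolerated.

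\begin{theorem}[Price of One-Way Communication]\label{th:price}
Let $\epsilon\in(0,1)$. Every stationary source satisfies
\begin{align}
q_0(\epsilon)\leq\Big(\frac\pi{2\epsilon}+\frac12\Big)q_\infty\,.
\end{align}
There is a finite mixture of the iid sources~\eqref{eq:example} with $q_\infty>0$ and
\begin{align}
q_0(\epsilon)\geq\Big(\frac\pi{2\arcsin\epsilon}-\frac32\Big)q_\infty\,.
\end{align}
\end{theorem}

\begin{proof}
If $q_*=0$, then $Y=-X$ is common and $q_0=0$. Otherwise put $\ell:=\pi q_*/\epsilon$ and $q:=(\ell+q_*)/2$. Let $f(s):=\sqrt{2/\ell}\,\sin(\pi s/\ell)$ on $[0,\ell]$, and let $f$ vanish elsewhere. Then $\|f\|_2=1$, $\|f'\|_2=\pi/\ell$ and $f(s)=f(\ell-s)$. For $\delta>0$ and $e\in\delta\mathbb Z$, set
\begin{align}
\mu_e:=\int_e^{e+\delta}f(q-X-s)^2\,ds\quad\text{and}\quad\nu_e:=\int_e^{e+\delta}f(s-Y+q)^2\,ds\,.
\end{align}
Only finitely many of these functions are nonzero. With $a:=X+Y-q_*$, we have $|a|\leq q_*$ almost surely, and
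\begin{align}
\sum_{e\in J_{q+\delta}(\omega)}\sqrt{\mu_e\nu_e}&\geq\int f(q-X-s)f(s-Y+q)\,ds\\
&=1-\frac12\|f(\cdot+a)-f\|_2^2\geq1-\frac{\pi^2a^2}{2\ell^2}\geq1-\frac{\epsilon^2}2\,.
\end{align}
The first step is Cauchy--Schwarz on each cell, together with the fact that the integrand vanishes outside $J_q(\omega)$. The equality uses the symmetry of $f$, and the next step uses $\|f(\cdot+a)-f\|_2\leq|a|\,\|f'\|_2$. Thus $\cF(q+\delta)\geq\sqrt{1-\epsilon^2}$ for all $\delta>0$, which proves the upper bound.

For the lower bound, take the uniform mixture of the $2N+1$ sources with $(\alpha,\beta)=(i/N,j/N)$, where $i,j\geq0$ are integers and $i+j\in\{N-1,N\}$. Then $q_\infty=1/N$. The components are the edges of a path whose $2N+2$ vertices are the values of $i$ and the values of $j$. For the family~\eqref{eq:example},
\begin{align}\label{eq:corner}
e\in J_q(\omega_{\alpha,\beta})\quad\Longleftrightarrow\quad\alpha\geq\frac{1-q+e}2\ \text{ and }\ \beta\geq\frac{1-q-e}2\,.
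\end{align}
Let $r\geq1$ be an integer and $q<r/N$. For a fixed $e$, condition~\eqref{eq:corner} reads $i\geq i_0$ and $j\geq j_0$, for integers with $i_0+j_0\geq N-r+1$. Since $i+j\leq N$, the edges that satisfy it touch at most $2r$ vertices. A path on at most $2r$ vertices has adjacency norm at most $2\cos\frac\pi{2r+1}$. Summing over these edges therefore gives
\begin{align}
\sum_{(i,j)}\sqrt{\mu_e(i)\nu_e(j)}\leq\cos\frac\pi{2r+1}\Big(\sum_i\mu_e(i)+\sum_j\nu_e(j)\Big)\,.
\end{align}
Summing over $e$, we find $\cF(q)\leq\frac{2N+2}{2N+1}\cos\frac\pi{2r+1}$. If $\frac\pi{2r+1}>\arcsin\epsilon$, this is below $\sqrt{1-\epsilon^2}$ for large $N$, and then $q_0(\epsilon)\geq rq_\infty$. The largest integer $r\geq0$ with this property is at least $\frac\pi{2\arcsin\epsilon}-\frac32$. If it is zero, there is nothing to prove.
\end{proof}

\subsection{Bounded Back-Communication}

The following source shows that the first qubit of feedback can save an arbitrarily large factor. It also shows that the condition $b_n\to\infty$ in Theorem~\ref{th:fb} cannot be replaced by any constant budget.

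\begin{theorem}[Converse with Bounded Feedback]\label{th:strip}
Let $\delta\in(0,1)$ and $\rho_n=\Ex\,\omega_{\alpha,\beta}^{\otimes n}$, with $(\alpha,\beta)$ uniform on $\Sigma=\{\alpha,\beta\geq0:\ 1-\delta\leq\alpha+\beta\leq1\}$. Then $q_0=1$ and $q_\infty=\delta$. For every integer $b\geq1$,
\begin{align}
\frac\delta{1-\exp\big(-\pi2^b/(1-\delta)\big)}\leq q_b\leq\frac\delta{1-4^{-b}}\,.
\end{align}
\end{theorem}

\begin{proof}
We have $q_*=\delta$, which gives $q_\infty$ and the upper bound. Suppose that $f(\alpha)=g(\beta)$ almost everywhere on $\Sigma$. By Fubini's theorem, this function is almost everywhere constant on each open axis-parallel rectangle inside $\Sigma$. The interior of $\Sigma$ is connected, so every common function is almost surely constant. Since $\esssup X=\esssup Y=1$, formula~\eqref{eq:GK} gives $q_0=1$.

Now let $q'>q_b$, so that also $q'>\delta$. There are protocols of some rate $q<q'$ and backward cost at most $b$ whose transfer operators satisfy $\Ex|\Tr[\omega_nW_n]|\to1$. By Corollary~\ref{cor:conv}, $\Ex(1-\theta_n)_+\to0$. We use Hilbert's inequality~\cite[Theorem 316]{HLP52},
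\begin{align}
\int_0^\infty\!\!\int_0^\infty\frac{f(s)g(t)}{s+t}\,ds\,dt\leq\pi\|f\|_2\|g\|_2\,.
\end{align}
For each $e$, apply it in the variables $s=\alpha-\frac{1-q'+e}2$ and $t=\beta-\frac{1-q'-e}2$. By~\eqref{eq:corner}, both are nonnegative exactly when $e\in J_{q'}$. Their sum is $q'-1+\alpha+\beta$, which does not depend on $e$. Hence
\begin{align}
\iint_\Sigma\frac{\theta_n\,d\alpha\,d\beta}{q'-1+\alpha+\beta}\leq\pi\sum_e\Big(\int_0^1\mu_{e,n}\,d\alpha\Big)^{1/2}\Big(\int_0^1\nu_{e,n}\,d\beta\Big)^{1/2}\leq\pi2^b\,.
\end{align}
The denominator is at least $q'-\delta>0$ on $\Sigma$. Letting $n\to\infty$ and substituting $w=1-\alpha-\beta$, we obtain
\begin{align}
\pi2^b\geq\int_0^\delta\frac{1-w}{q'-w}\,dw\geq(1-\delta)\ln\frac{q'}{q'-\delta}\,.
\end{align}
Solving for $q'$ gives the lower bound.
\end{proof}

\subsection{Entanglement Consumption}

Finally, we restrict the assistance to ebits, as in the main protocol of~\cite{BCT16}. Call $(q,e)$ \emph{achievable with ebits} if for every $\delta>0$ there are one-way protocols of cost at most $n(q+\delta)$ that turn $\ket{\rho_n}\ket{\Phi_{d_1}}$ into $\ket{\rho_n}\ket{\Phi_{d_2}}$, with $C^n$ moved to Bob, with vanishing error, and with $\log(d_1/d_2)\leq n(e+\delta)$. Other registers may be discarded.

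\begin{theorem}[One-Way Rate Region with Ebits]\label{th:ebits}
For a stationary source, let $X^*=\esssup X$ and $Y^*=\esssup Y$. Then $(q,e)$ is achievable with ebits if and only if
\begin{align}
q\geq\tfrac12(X^*+Y^*)\quad\text{and}\quad q+e\geq Y^*\,.
\end{align}
\end{theorem}

\begin{proof}
If the inequalities hold, the constant $e_0=Y^*-q$ is at most $e$ and lies in $J_q(\omega)$ almost surely. Run the proof of Theorem~\ref{th:ach}(i) with $\cE=\{e_0\}$, using the last sentence of Theorem~\ref{th:oneshot}.

Conversely, let $(q,e)$ be achievable and fix $\delta>0$. By Uhlmann's theorem, $|\Tr[\rho_nW_n]|\to1$ for transfer operators with $\phi=\Phi_{d_1}$ and $\gamma=\Phi_{d_2}\otimes\gamma'$, where $\gamma'$ is a unit vector on the discarded registers. The labels in~\eqref{eq:KL} are then $e_i=\log(d_1\gamma_m)\leq n(e+\delta)$, and they depend only on $m$. By~\eqref{eq:YK} with $b=0$, each label $s$ satisfies
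\begin{align}
N_s\leq\Big(\sum_{m:\ \log(d_1\gamma_m)=s}\gamma_m\Big)I\,.
\end{align}
In Corollary~\ref{cor:conv}, applied with $q'=q+2\delta$, we may therefore replace the functions $\nu_{\cdot,n}$ by constants that sum to one and are supported on labels at most $e+\delta$. We still have $\Ex\,\theta_n\to1$. In the proof of Theorem~\ref{th:oneway}, the $g_n$ are now constants. The weight of the deleted labels tends to zero, so $\limsup_ng_n\leq e+\delta$. That proof thus yields a constant $e_0\leq e+\delta$ with $Y^*-q-2\delta\leq e_0\leq q+2\delta-X^*$. Letting $\delta\to0$ gives both inequalities.
\end{proof}

Theorems~\ref{th:ebits}, \ref{th:oneway} and~\ref{th:fb} are the three cases of~\eqref{eq:main}.

\section{Conclusion}\label{sec:concl}

We have determined the entanglement-assisted rate of quantum state redistribution for all stationary sources with finite-dimensional sites, at every error below one, both without feedback and with unlimited feedback. For ergodic sources the iid rates persist and feedback does not change them. For mixtures, a one-way protocol has to choose its entanglement consumption from $AC$ and erase it from $BC$. This constraint holds for every kind of shared entanglement, and it can make a mixture of almost free sources incompressible.

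We have not determined $q_b$ exactly for $0<b<\infty$. By Theorems~\ref{th:ach} and~\ref{th:strip}, for integers $b\geq1$ the supremum of $q_b/q_\infty$ over stationary sources with $q_\infty>0$ lies between
\begin{align}
\frac1{1-\exp(-\pi2^b)}\quad\text{and}\quad\frac1{1-4^{-b}}\,.
\end{align}
It remains open whether the excess decays exponentially or doubly exponentially in $b$. It would also be interesting to know whether a similar common-information constraint limits the round-by-round compression of interactive protocols on superpositions of inputs of different types.

\appendix

\section{Miscellaneous Lemmas}

\begin{lemma}[Universal Tests]\label{lem:tests}
For every threshold $r\in\mathbb R$ and every $\delta>0$ there are tests $S_n$ on $A^nC^n$ with $\Tr_{C^n}S_n\leq2^{n(r+\delta)}I$ for large $n$, such that $\Tr[\omega_nS_n]\to1$ for every ergodic $\omega$ with $X(\omega)\leq r$. The same holds with $B$ and $Y$ in place of $A$ and $X$.
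\end{lemma}

\begin{proof}
Put $\kappa=\delta/4$, and let $s$ run over the positive multiples of $\kappa$ up to $\log|A||C|+\kappa$. Let $P_s$ be the projector on $A^nC^n$ from Theorem~\ref{th:aep}(b). For large $n$, $\Tr P_s\leq2^{n(s+\kappa)}$. Let $D_s$ be the spectral projector of $\Tr_{C^n}P_s$ for the eigenvalues at most $2^{n(r+3\kappa)}$. Then
\begin{align}
\Tr_{C^n}[D_sP_sD_s]\leq2^{n(r+3\kappa)}I\quad\text{and}\quad\Tr[I^{A^n}-D_s]\leq2^{n(s-r-2\kappa)}\,.
\end{align}
Define $S_n:=u_n\big(\sum_sD_sP_sD_s\big)$, where $u_n(x)=nx/(1+nx)$. Since $u_n(x)\leq\min\{1,nx\}$, this is a test, and it obeys the required bound for large $n$.

Given $\omega$ with $X(\omega)\leq r$, choose $s$ with $s-\kappa\leq h(AC)_\omega<s$. Then $\Tr[\omega_nP_s]\to1$. The rank of $I^{A^n}-D_s$ is at most $2^{n(h(A)_\omega-\kappa)}$. Since Theorem~\ref{th:aep}(a) holds for $\eta$ arbitrarily close to one, the weight of this projector tends to zero. Hence $\Tr[\omega_nD_sP_sD_s]\to1$. Finally, $u_n$ is operator monotone and $u_n(x)\geq\frac n{n+1}x$ on $[0,1]$, so $S_n\geq\frac n{n+1}D_sP_sD_s$.
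\end{proof}

\begin{lemma}[Gentle Estimation]\label{lem:est}
Let $D$ be one of $AC$, $BC$ and $ABC$. Let $(\mu_e)$ be finitely many nonnegative Borel functions of $\omega^D$ with $\sum_e\mu_e\leq1$. There are sub-measurements $(M_{e,n})$ on $D^n$ with $\Ex\|M_{e,n}-\mu_e(\omega)I\|_{\omega_n}^2\to0$. If $\sum_e\mu_e=1$, they can be taken to sum to $I$.
\end{lemma}

\begin{proof}
Let $(\Lambda_z)$ be a finite informationally complete measurement on $D$. For a word $w$, let $\Lambda_w$ be the corresponding tensor product. Draw $\omega$ and measure every site, with outcomes $z_1,z_2,\dots$. Given $\omega$, the frequency of a word $w$ of length $\ell$ among the first $n$ windows has mean $\Tr[\omega_\ell\Lambda_w]$. Its variance differs from that of the shift average of $\Lambda_w$ only through overlapping windows, that is, by $O(\ell/n)$. By ergodicity this variance tends to zero. The numbers $\Tr[\omega_\ell\Lambda_w]$ determine $\omega^D$, so each $\mu_e(\omega)$ is almost surely a measurable function of the outcome sequence.

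By martingale convergence, $\hat\mu_e(z_1\cdots z_n):=\Ex[\mu_e\,|\,z_1,\dots,z_n]$ tends to $\mu_e$ in $L^2$. On words of probability zero, let $\hat\mu$ be any probability vector. Put $M_{e,n}:=\sum_w\hat\mu_e(w)\Lambda_w$, summed over the words of length $n$. The Kadison--Schwarz inequality gives
\begin{align}
\big(M_{e,n}-\mu_e(\omega)I\big)^2\leq\sum_w\big(\hat\mu_e(w)-\mu_e(\omega)\big)^2\Lambda_w\,.
\end{align}
Evaluate both sides in $\omega_n$ and average over $\omega$. The right side becomes $\Ex(\hat\mu_e-\mu_e)^2$, which tends to zero.
\end{proof}

\end{document}
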